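\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\begin{quote}{\bf Remark.\quad}\rm\small}{\end{quote}}
\newenvironment{remarks}{\begin{quote}{\bf Remarks.\quad}\rm\small}{\end{quote}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\xx}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}

\begin{document}

\title[The critical case of Talagrand's inequality]{The critical case of Talagrand's convex hull concentration inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Talagrand's convex hull inequality bounds the exponential moment of the cost of reaching a set from a random point with independent coordinates. The bound depends only on the probability $p$ of the set. For every $p\ne1/2$ in $(0,1)$ we determine which finite, continuous, convex costs admit such a bound, uniformly over all product measures on Polish spaces. For $p<1/2$ they are the costs dominated by one of Talagrand's functions $\psi_c$, $c>0$. For $p>1/2$ they are the costs dominated by the limit $\psi_0(u)=-u-\log(1-u)$, which is the case $c=0$ left open by Pollard. For these costs Talagrand's inequality holds with $p$ replaced by a power of $2p-1$.
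\end{abstract}
\maketitle

\section{Introduction}

Let $\xx$ be a Polish space. For $x,y\in\xx^n$, let $h(x,y)\in\{0,1\}^n$ be the indicator of the coordinates at which $x$ and $y$ differ. For a nonempty Borel set $A\subseteq\xx^n$, let $V(x,A)$ be the convex hull of $\{h(x,y):y\in A\}$. By a \emph{cost} we mean a continuous, convex, nondecreasing function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. Put
$$
F_\psi(x,A):=\min_{\xi\in V(x,A)}\sum_{i\le n}\psi(\xi_i).
$$
The cost $\psi(u)=u^2$ gives the square of the convex distance $D(x,A)$. The function $F_\psi(\cdot,A)$ takes finitely many values. It is universally measurable, because for each $v\in\{0,1\}^n$ the set of $x$ with $h(x,y)=v$ for some $y\in A$ is analytic.

Throughout, $X=(X_1,\dots,X_n)$ has independent coordinates and distribution $\QQ=\otimes_{i\le n}Q_i$. Talagrand (1995, Section~4.2) proved that, for each $c>0$,
\begin{equation}\label{tal}
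\PP\{X\in A\}^{1/c}\;\EE\exp F_{\psi_c}(X,A)\le1,
\end{equation}
where
$$
\psi_c(1-\theta):=\frac1c\Bigl(\theta\log\theta-(\theta+c)\log\frac{\theta+c}{1+c}\Bigr),
\qquad\text{so that}\qquad
\psi_c''(1-\theta)=\frac1{\theta^2+c\theta}.
$$
Since $\psi_c(u)\ge u^2/(2+2c)$, the case $c=1$ contains the familiar bound for $\EE\exp(D^2/4)$. As $c$ decreases to zero, $\psi_c$ increases to
$$
\psi_0(u):=-u-\log(1-u)=\sum_{j\ge2}u^j/j,
$$
but the exponent $1/c$ diverges, and \eqref{tal} says nothing in the limit.

Following Talagrand, Pollard (2006) asked which costs satisfy
\begin{equation}\label{pol}
\EE\exp F_\psi(X,A)\le\exp\gamma(\PP\{X\in A\})
\end{equation}
for some decreasing function $\gamma$. His Theorem~1 gives a sufficient condition, from which he recovered \eqref{tal}. (We use his parametrization of $\psi_c$. The arXiv version of his note prints the exponent in \eqref{tal} as $c$ instead of $1/c$.) He remarked that he had been unable to reach $c=0$.

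The function $\psi_0$ does occur in the transportation approach of Marton (1996) and Dembo (1997); see Samson (2007) and Gozlan, Roberto, Samson, and Tetali (2017, Section~6). There it governs couplings in which one of the two measures is $\QQ$ itself, which lead to deviation bounds from the mean. To bound the distance to $A$ one replaces $\QQ$ by a measure carried by $A$, and that step has required $c>0$.

The aim of this note is to answer Pollard's question, including the case $c=0$. The smallest decreasing function that can serve as $e^\gamma$ in \eqref{pol} is
$$
\Gamma_\psi(p):=\sup\bigl\{\EE\exp F_\psi(X,A):\ \PP\{X\in A\}\ge p\bigr\},\qquad 0<p<1,
$$
where the supremum runs over all $\xx$, $n$, $\QQ$ and $A$.

\begin{theorem}\label{class}
Every cost $\psi$ belongs to exactly one of three classes.
\begin{enumerate}
\item Subcritical: $\psi\le\psi_c$ for some $c>0$. Then $\Gamma_\psi(p)<\infty$ for all $p$.
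\item Critical: $\psi\le\psi_0$, but $\psi$ is not subcritical. Then $\Gamma_\psi(p)<\infty$ for $p>1/2$, and $\Gamma_\psi(p)=\infty$ for $p<1/2$.
\item Supercritical: $\psi(u)>\psi_0(u)$ for some $u$. Then $\Gamma_\psi(p)=\infty$ for all $p$.
\end{enumerate}
\end{theorem}

Part (i) is Talagrand's inequality. We check at the end of Section~\ref{s.class} that the hypotheses of Pollard's theorem force $\psi$ to be subcritical, so that it covers no critical cost. The simplest critical cost is $u^2/2$. The substance of Theorem~\ref{class} is the finiteness in (ii), which has the following explicit form.

\begin{theorem}\label{crit}
Suppose $p:=\PP\{X\in A\}>1/2$, and put $B:=2e^2/(2p-1)$.
\begin{enumerate}
\item For every cost $\psi\le\psi_0$,
$$
(2p-1)^{K}\;\EE\exp F_\psi(X,A)\le1\qquad\text{with }K=33\,e^{\psi(1)}.
$$
\item The convex distance satisfies $\EE\exp\bigl(\tfrac12D(X,A)^2\bigr)\le B$.
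\item The unbounded function $\psi_0$ can be used if a total amount $m:=\log(2B)$ of disagreement is free of charge. That is, $\EE\exp F^*(X,A)\le2B^2$ for
$$
F^*(x,A):=\inf\Bigl\{\sum_{i\le n}\psi_0(v_i):\ \xi\in V(x,A),\ 0\le v_i\le\xi_i,\ \sum_{i\le n}(\xi_i-v_i)\le m\Bigr\}.
$$
\end{enumerate}
\end{theorem}

Two lemmas take the place of the usual induction on $n$. Write $H(\nu\mid\mu)$ for relative entropy and $H(\nu)$ for $H(\nu\mid\QQ)$. Call a probability measure on $\xx^n$ \emph{balanced} if its one-dimensional marginals are $Q_1,\dots,Q_n$. For $0<c\le1$, let $f_c$ be the continuous convex function on $[0,\infty)$ determined by
$$
f_c(1)=f_c'(1)=0,\qquad f_c''(\theta)=\frac1{\max(\theta^2,c\theta)}.
$$
The sum in the formula for $\psi_c''$ has become a maximum. Consequently $f_c(1-u)$ is exactly equal to $\psi_0(u)$ for $0\le u\le1-c$.

\begin{lemma}[Coupling lemma]\label{coupling}
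Let $0<c\le1$. Let $\rho$ be a probability measure whose density with respect to $\QQ$ is bounded away from zero and infinity, and let $\nu$ be balanced, with $H(\nu)<\infty$. Then there are random elements $U$ and $Y$, with distributions $\rho$ and $\nu$, for which
$$
\EE\sum_{i\le n}f_c\bigl(\PP\{Y_i=U_i\mid U\}\bigr)\le H(\rho)+c^{-1}H(\nu).
$$
\end{lemma}

The set $A$ need not carry a balanced measure. If its probability exceeds $1/2$, however, there is one close to it.

\begin{lemma}[Balancing lemma]\label{balance}
If $\QQ A=p>1/2$, there are random elements $Y$ and $Y'$ of $\xx^n$ such that $Y'\in A$ almost surely, the distribution $\nu$ of $Y$ is balanced, and
$$
H(\nu)\le\log\frac2{2p-1},\qquad\sum_{i\le n}\PP\{Y_i\ne Y_i'\}\le2 .
$$
\end{lemma}

\begin{remarks}
\begin{enumerate}
\item The bounds in Theorem~\ref{crit}(i) and (ii) have the right order, in the following sense. By \eqref{void} below, (i) fails for every $K<(e^{\psi(1)}-1)/2$. Thus $K$ is optimal up to an absolute factor when $\psi(1)\ge1$. By \eqref{gauss}, the best bound in (ii) is at least $(1+o(1))/(\pi(2p-1))$ as $p\downarrow1/2$.

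\item Inequality \eqref{gauss} also shows that $\Gamma_\psi(1/2)=\infty$ whenever $\psi(u)\sim u^2/2$ at zero. For the other critical costs we leave the single value $p=1/2$ undecided. Nor do we determine, for a general critical cost, the exact rate at which $\Gamma_\psi(p)$ grows as $p\downarrow1/2$.

\item The model for Lemma~\ref{coupling} is the Gaussian transport inequality of Fathi (2018), a dual form of the functional Santal\'o inequality, in which centering one of the two measures improves the constant. Courtade, Fathi, and Mikulincer (2024) proved that inequality by running one Brownian motion in both directions of time. We borrow their idea by generating the coordinates of $U$ and $Y$ in opposite orders. For each single coordinate we use the Poisson representation of Li and El~Gamal (2018). Its matching probability is known; see Li and Anantharam (2021) and Angel and Spinka (2019).
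\end{enumerate}
\end{remarks}

\section{Proof of Theorem~\ref{class}}\label{s.class}

The assertions of finiteness follow from \eqref{tal} and from Theorem~\ref{crit}(i), whose proof does not use this section. It remains to bound $\Gamma_\psi$ from below.

Let the $X_i$ be Bernoulli variables with mean $\lambda/n$, and let $A=\{y:\sum_iy_i\le k\}$ for a real $k\ge0$. If $x$ has $N$ ones, then the coordinates of any $\xi\in V(x,A)$ at those $N$ positions sum to at least $N-k$. By convexity, $F_\psi(x,A)\ge N\psi((1-k/N)^+)$, where the right-hand side is read as zero if $N=0$. Let $n\to\infty$ and apply Fatou's lemma. For $N$ with the Poisson$(\lambda)$ distribution we obtain
\begin{equation}\label{poisson}
\Gamma_\psi(p)\ge\EE\exp\bigl(N\psi((1-k/N)^+)\bigr)\qquad\text{whenever }\PP\{N\le k\}>p .
\end{equation}

We use the transform that appears in Pollard's theorem,
$$
G(\eta):=\min_{0\le\theta\le1}\bigl(\psi(1-\theta)+\theta\eta\bigr),\qquad\eta\ge0,
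$$
and put $\delta(\eta):=1+\eta-e^{G(\eta)}$. The choice $\theta=\min(1,k/N)$ shows that the exponent in \eqref{poisson} is at least $NG(\eta)-k\eta$. Hence, for all $\eta\ge0$,
\begin{equation}\label{lower}
\log\Gamma_\psi(p)\ge(\lambda-k)\eta-\lambda\delta(\eta)\qquad\text{whenever }\PP\{N\le k\}>p .
\end{equation}

Write $G_c$ and $\delta_c$ for the same functions built from $\psi_c$. The minimizing $\theta$ solves $\theta(1+c)/(\theta+c)=e^{-c\eta}$ if $c>0$, and equals $1/(1+\eta)$ if $c=0$. Substitution gives
\begin{equation}\label{Gc}
e^{G_c(\eta)}=1+\frac{1-e^{-c\eta}}c\quad(c>0),\qquad e^{G_0(\eta)}=1+\eta .
\end{equation}
In particular $\delta_c(\eta)\le c\eta^2/2$ and $\delta_0=0$. By convex duality, $\psi(1-\theta)=\sup_{\eta\ge0}(G(\eta)-\theta\eta)$. Thus $G\le G_c$ implies $\psi\le\psi_c$, for every $c\ge0$. Below, $\Phi$ denotes the standard normal distribution function.

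\medskip\noindent{\bf Supercritical costs.}
Here $G\le G_0$ fails, so $\delta(\eta)<0$ for some $\eta$. Given $p<1$, choose $a>0$ with $\Phi(a)>p$, and put $k=\lambda+a\sqrt\lambda$. By the central limit theorem, \eqref{lower} applies for all large $\lambda$. Its right-hand side is $\lambda|\delta(\eta)|-a\eta\sqrt\lambda$, which tends to infinity.

\medskip\noindent{\bf Probabilities below one half.}
Suppose $L:=\log\Gamma_\psi(p)$ is finite for some $p<1/2$. We must show that $\psi$ is subcritical. Choose $a>0$ with $\Phi(-a)>p$. There is an $s_0\ge a$ such that \eqref{lower} applies with $\lambda=s^2$ and $k=s^2-as$ for every $s\ge s_0$. That is,
$$
s^2\delta(\eta)\ge as\eta-L\qquad\text{for }s\ge s_0\text{ and }\eta\ge0 .
$$
Put $T:=e^{\psi(1)}$, $b:=\max(2Ts_0,\,2L/a)$ and $c:=\min(a/b,\,1/(2T))$. For $0<\eta\le2T$ we may take $s=b/\eta$, which gives
$$
\delta(\eta)\ge\frac{ab-L}{b^2}\,\eta^2\ge\frac{a}{2b}\,\eta^2\ge\delta_c(\eta).
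$$
For $\eta\ge2T$, since $G_c$ is increasing and $G\le\psi(1)$,
$$
e^{G_c(\eta)}\ge1+2T-\delta_c(2T)\ge1+2T-2cT^2>T\ge e^{G(\eta)} .
$$
Therefore $G\le G_c$ everywhere, and $\psi\le\psi_c$. \qed

\medskip\noindent{\bf Special cases.}
Take $k=0$ in \eqref{poisson} and let $\lambda\uparrow\log(1/p)$, to get
\begin{equation}\label{void}
\log\Gamma_\psi(p)\ge(e^{\psi(1)}-1)\log(1/p).
\end{equation}
Letting $p\uparrow1$ gives the lower bound on $K$ stated in Remark~(i).

Next suppose $\psi(u)\sim u^2/2$ at zero, and take $k=\lambda+a'\sqrt\lambda$ with $a'>a>0$. As $\lambda\to\infty$, the exponent in \eqref{poisson} converges in distribution to $\frac12((Z-a')^+)^2$, with $Z$ standard normal. Apply Fatou's lemma and let $a'\downarrow a$:
\begin{equation}\label{gauss}
\Gamma_\psi(\Phi(a))\ge\EE\exp\bigl(\tfrac12((Z-a)^+)^2\bigr)=\Phi(a)+\frac{\Phi'(a)}a .
\end{equation}

\begin{remark}
Pollard's theorem assumes that $\gamma$ is decreasing, that $\gamma(0)=\infty$, and that $\Lambda(r):=\exp G(\gamma(r)-\gamma(r_0))$ is concave on $[0,r_0]$ for each $r_0$. These assumptions make a nonzero cost subcritical, even if $\gamma$ is required to be finite only near $1$.

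Indeed, let $\alpha$ be the infimum of $-r_0\gamma'(r_0)$ over the points at which $\gamma$ is finite and differentiable. Monotonicity of $\gamma$ gives $\gamma(r_0e^{-t})-\gamma(r_0)\ge\alpha t$ for $t\ge0$. At such a point $r_0$, concavity and the relations $G(0)=0$ and $G(\eta)\le\eta$ give $\Lambda(r)\le1-\gamma'(r_0)(r_0-r)$. Put $r=0$ and then $r=r_0e^{-t}$, and take the infimum over $r_0$. We find that $\alpha\ge e^{\psi(1)}-1>0$ and $e^{G(\alpha t)}\le1+\alpha(1-e^{-t})$. By \eqref{Gc}, $\psi\le\psi_{1/\alpha}$.
\end{remark}

\section{Proof of Theorem~\ref{crit}}

All three parts come from one inequality. Let $0<c\le1$, and let $\chi$ be a cost with Lipschitz constant at most $1/c$ that satisfies $\chi(u)\le f_c(1-u)$ on $[0,1]$. We claim that
\begin{equation}\label{basic}
\EE\exp F_\chi(X,A)\le B^{1/c}.
\end{equation}

Let $F$ be a Borel version of $F_\chi(\cdot,A)$ with values in $[0,n\chi(1)]$, and let $\rho$ have density proportional to $e^F$ with respect to $\QQ$. Take $(Y,Y')$ and $\nu$ from Lemma~\ref{balance}, and then $(U,Y)$ from Lemma~\ref{coupling}. Glue the two pairs along $Y$. Define
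$$
\xi_i:=\PP\{Y_i'\ne U_i\mid U\},\quad u_i:=\PP\{Y_i\ne U_i\mid U\},\quad w_i:=\PP\{Y_i\ne Y_i'\mid U\}.
$$
The conditional distribution of $Y'$ given $U$ is carried by $A$, so $\xi\in V(U,A)$ almost surely. Also $\xi_i\le u_i+w_i$, and hence $\chi(\xi_i)\le f_c(1-u_i)+w_i/c$. The two lemmas now give
$$
\EE F(U)\le H(\rho)+c^{-1}\Bigl(\log\frac2{2p-1}+2\Bigr)=H(\rho)+c^{-1}\log B .
$$
By the definition of $\rho$, we have $\EE F(U)-H(\rho)=\log\EE e^{F(X)}$. This proves \eqref{basic}.

For $\kappa\ge1$ define
$$
\chi_\kappa(u):=\min_{0\le v\le u}\bigl(\psi_0(v)+(\kappa-1)(u-v)\bigr).
$$
This cost agrees with $\psi_0$ up to $1-1/\kappa$, and then follows the tangent line, whose slope is $\kappa-1$. The convex function $f_{1/\kappa}(1-u)$ also agrees with $\psi_0$ up to that point, and afterwards lies above the tangent. So \eqref{basic} gives
\begin{equation}\label{trunc}
\EE\exp F_{\chi_\kappa}(X,A)\le B^\kappa .
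\end{equation}

\medskip\noindent{\bf Proof of (i).}
Take $\kappa=e^{1+\psi(1)}$. Then $\psi_0(1-1/\kappa)\ge\log\kappa-1=\psi(1)$. Together with $\psi\le\psi_0$, this shows that $\psi\le\chi_\kappa$ on all of $[0,1]$.

Put $q:=1-p$ and $t:=-\log(2p-1)$, so that $t\ge2q$. Since $12e<33$, it is enough to prove
$$
\log\EE\exp F_\psi(X,A)\le12\kappa t .
$$
The case $q=0$ is trivial. If $q>1/3$, then $t>1$ and $\log B\le t+3\le4t$, so \eqref{trunc} suffices.

If $0<q\le1/3$, put $j:=\lfloor1/(3q)\rfloor\ge1/(6q)$. Under $\QQ^{\otimes j}$, the Cartesian power $A^j$ has probability at least $1-jq\ge2/3$. The convex hull of a product is the product of the convex hulls, so $F_\psi(\cdot,A^j)$ is a sum of $j$ independent copies of $F_\psi(X,A)$. Applying \eqref{trunc} to $A^j$, we get
$$
\log\EE\exp F_\psi(X,A)\le\frac{\kappa\log(6e^2)}j\le24\kappa q\le12\kappa t .
$$

\medskip\noindent{\bf Proof of (ii).}
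Since $f_1''\ge1$ on $(0,1]$, we have $u^2/2\le f_1(1-u)$. Apply \eqref{basic} with $c=1$ and $\chi(u)=u^2/2$.

\medskip\noindent{\bf Proof of (iii).}
For fixed $x$, the definition of $F^*(x,A)$ is a convex minimization over $(\xi,v)$. For small $\varepsilon>0$, the choice $v=(1-\varepsilon)\xi$ has a finite objective and satisfies the last constraint strictly. That constraint therefore has a Lagrange multiplier $\tau\ge0$, and
$$
F^*(x,A)=F_{\chi_{\tau+1}}(x,A)-m\tau .
$$
If $j\ge2$ is the integer with $j-2\le\tau<j-1$, the right-hand side is at most $F_{\chi_j}(x,A)-m(j-2)$. Hence, by \eqref{trunc},
$$
\EE\exp F^*(X,A)\le\sum_{j\ge2}B^j(2B)^{-(j-2)}=2B^2 .
$$
This completes the proof. \qed

\section{Proof of the Coupling Lemma}

Write $f$ for $f_c$. Since $f''(t)\le t^{-2}$, with equality for $t\ge c$, we have
\begin{equation}\label{fprop}
f'(t)\ge1-1/t\qquad\text{and}\qquad f(t)\le t-1-\log t\qquad\text{for all }t>0.
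\end{equation}

\medskip\noindent{\bf One coordinate.}
Let $Q$ be a probability measure on $\xx$, and let $\Pi$ be a Poisson process on $\xx\times(0,\infty)$ with intensity $Q(dz)\,dt$. For a probability density $g$ with respect to $Q$, consider the ratios $t/g(z)$ at the points $(z,t)$ of $\Pi$ with $g(z)>0$. They form a Poisson process of unit rate, so almost surely a unique point minimizes the ratio. Call that point the \emph{winner} for $g$, and write $W(g,\Pi)$ for its first coordinate. By the Mecke formula for Poisson processes, $W(g,\Pi)$ has density $\int_0^\infty e^{-t/g(z)}\,dt=g(z)$.

Let $g>0$ and $\ell\ge0$ be two densities. Define
$$
r:=\ell/g,\qquad M(s):=\int\max(s,r)\,g\,dQ,\qquad\theta(z):=\frac{r(z)}{M(r(z))}.
$$
Then $M(0)=1$ and $\max(1,s)\le M(s)\le1+s$, so that $\theta\le\min(1,r)$. A point $(z,t)$ with $\ell(z)>0$ wins for both densities when no other point falls in the region
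$$
\Bigl\{(z',t'):\ t'\le t\max\Bigl(\frac{g(z')}{g(z)},\frac{\ell(z')}{\ell(z)}\Bigr)\Bigr\}.
$$
This region has intensity measure $tM(r(z))/\ell(z)$. By the Mecke formula again, the probability of a common winner with first coordinate in a set $E$ equals $\int_E\ell/M(r)\,dQ=\int_E\theta g\,dQ$. Thus
\begin{equation}\label{match}
\PP\{W(\ell,\Pi)=W(g,\Pi)\mid W(g,\Pi)=z\}\ge\theta(z).
\end{equation}

A maximal coupling would achieve $\min(1,r(z))$ in \eqref{match}, but in general it cannot choose each point without reference to the other density. The next inequality shows that the smaller value $\theta$ is good enough:
\begin{equation}\label{onedim}
\int f(\theta)\,g\,dQ\le\int f(\ell/g)\,g\,dQ .
\end{equation}
To prove it, regard $r$ and $\theta$ as random variables under the probability measure $g\,dQ$, so that $\EE r=1$. Let $J(s):=\PP\{r\le s\}$. The Lipschitz function $M$ has derivative $J$ almost everywhere, and $\EE[r\,1\{r>s\}]=M(s)-sJ(s)$. Two applications of Tonelli's theorem give
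\begin{align*}
\EE\log M(r)&=\int_0^\infty\bigl(1-J(s)\bigr)\frac{J(s)}{M(s)}\,ds,\\
1-\EE\theta=\EE\Bigl[r\Bigl(1-\frac1{M(r)}\Bigr)\Bigr]
&=\int_0^\infty\Bigl(1-\frac{sJ(s)}{M(s)}\Bigr)\frac{J(s)}{M(s)}\,ds .
\end{align*}
Since $s\le M(s)$, it follows that $\EE\log M(r)\le1-\EE\theta$. Now integrate the first inequality of \eqref{fprop} from $\theta$ to $r$:
$$
f(r)-f(\theta)\ge r-\theta-\log M(r).
$$
This also holds where $r=0$, because both sides vanish there. The right-hand side has nonnegative expectation, and \eqref{onedim} follows.

\medskip\noindent{\bf Opposite orders.}
Let $g_i(\cdot\mid x_1,\dots,x_{i-1})$ be the conditional density under $\rho$, with respect to $Q_i$, of the $i$th coordinate given the \emph{earlier} ones. Let $\ell_i(\cdot\mid y_{i+1},\dots,y_n)$ be the conditional density under $\nu$ of the $i$th coordinate given the \emph{later} ones. Choose jointly measurable versions, with $g_i$ bounded away from zero and infinity. Take independent Poisson processes $\Pi_i$ with intensities $Q_i(dz)\,dt$, and define recursively
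\begin{align*}
U_i&:=W\bigl(g_i(\cdot\mid U_1,\dots,U_{i-1}),\Pi_i\bigr),&&i=1,2,\dots,n,\\
Y_i&:=W\bigl(\ell_i(\cdot\mid Y_{i+1},\dots,Y_n),\Pi_i\bigr),&&i=n,n-1,\dots,1.
\end{align*}
Then $U$ has distribution $\rho$ and $Y$ has distribution $\nu$. From now on, $g_i$ and $\ell_i$ denote the random densities in this display, and $\theta_i$ denotes the function $\theta$ built from them. The density $g_i$ depends only on the $\Pi_j$ with $j<i$, and $\ell_i$ only on those with $j>i$. Hence $g_i$, $\ell_i$ and $\Pi_i$ are independent.

Let $\mathcal F_i$ be the sigma-field generated by $U_i$ and all the $\Pi_j$ with $j\ne i$. By \eqref{match},
$$
\PP\{Y_i=U_i\mid\mathcal F_i\}\ge\theta_i(U_i).
$$
The whole vector $U$ is $\mathcal F_i$-measurable, because it depends on $\Pi_i$ only through $U_i$. The function $f$ is convex and decreasing on $[0,1]$. The conditional Jensen inequality and \eqref{onedim} therefore give
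\begin{equation}\label{step}
\EE f\bigl(\PP\{Y_i=U_i\mid U\}\bigr)\le\EE f(\theta_i(U_i))\le\EE\int g_i\,f(\ell_i/g_i)\,dQ_i .
\end{equation}

For fixed $s>0$, the function $t\mapsto sf(t/s)-c^{-1}t\log t$ is concave on $[0,\infty)$, because $f''(r)\le1/(cr)$. Bound it by its tangent at $t=1$, and then use the second inequality of \eqref{fprop} on the term $sf(1/s)$:
$$
sf(t/s)\le(s\log s-s+1)+c^{-1}t\log t+\bigl(f'(1/s)-c^{-1}\bigr)(t-1).
$$
Substitute $s=g_i(z)$ and $t=\ell_i(z)$. Since $\nu$ is balanced, $\EE\ell_i(z)=1$ for $Q_i$-almost all $z$. The coefficient of $t-1$ is bounded and independent of $\ell_i(z)$, so the last term has expectation zero. The right-hand side of \eqref{step} is thus at most
$$
\EE\int g_i\log g_i\,dQ_i+c^{-1}\,\EE\int\ell_i\log\ell_i\,dQ_i .
$$
By the chain rule for relative entropy, taken forwards for $\rho$ and backwards for $\nu$, these terms sum over $i$ to $H(\rho)+c^{-1}H(\nu)$. \qed

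\begin{remark}
For a smooth convex $f$, Pollard's differential inequality $f''(r)\le1/(r^2+cr)$ says that $sf(t/s)-s\log s-c^{-1}t\log t$ is jointly concave in $(s,t)$. The inequality $f''(r)\le1/\max(r^2,cr)$ says that it is concave in each variable separately. The weaker property is enough for Jensen's inequality when $s$ and $t$ are independent, and the opposite orders supply that independence.
\end{remark}

\section{Proof of the Balancing Lemma}

Let $\mathcal S$ be the convex set of all functions
$$
S(x)=\sum_{i\le n}\Bigl(s_i(x_i)-\int s_i\,dQ_i\Bigr)\qquad\text{with measurable }s_i:\xx\to[0,1].
$$
We first show that
\begin{equation}\label{median}
\QQ\{S>2\}\le1/2\qquad\text{for every }S\in\mathcal S .
\end{equation}
Let $\sigma^2$ be the variance of $S$. If $\sigma\le2$, Cantelli's inequality bounds the probability by $\sigma^2/(\sigma^2+4)\le1/2$.

For $\sigma>2$ we use the Berry--Esseen theorem with the constant of Shevtsova (2010). It states that, for independent centered $\zeta_i$ whose sum has variance $\sigma^2$, the distribution function of $\sum_i\zeta_i/\sigma$ differs from $\Phi$ by at most $0.56\,\sigma^{-3}\sum_i\EE|\zeta_i|^3$. Our summands satisfy $|\zeta_i|\le1$, so the error is at most $0.56/\sigma$. By concavity, $\Phi(t)\ge\frac12+0.34\,t$ on $[0,1]$. Hence
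$$
\QQ\{S>2\}\le1-\Phi(2/\sigma)+\frac{0.56}\sigma\le\frac12-\frac{0.68}\sigma+\frac{0.56}\sigma<\frac12 ,
$$
which proves \eqref{median}.

Put $\varepsilon:=p-1/2$. Let $\mathcal G$ be the set of probability densities $g$ with respect to $\QQ$ that satisfy $0\le g\le1_A/\varepsilon$. It is convex and weakly compact in $L^2(\QQ)$. For each $S\in\mathcal S$, the set $A\cap\{S\le2\}$ has probability at least $\varepsilon$, by \eqref{median}. Its normalized indicator is a member $g$ of $\mathcal G$ with $\int gS\,d\QQ\le2$. The integral is bilinear in $(g,S)$ and continuous in each argument, so the minimax theorem (Sion 1958) gives
$$
\min_{g\in\mathcal G}\,\sup_{S\in\mathcal S}\int gS\,d\QQ=\sup_{S\in\mathcal S}\,\min_{g\in\mathcal G}\int gS\,d\QQ\le2 .
$$
Let $\nu'$ be the measure whose density attains the minimum on the left, and let $\nu_i'$ be its marginals. The supremum over $S$ splits over the coordinates, and the bound becomes
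$$
\sum_{i\le n}\|\nu_i'-Q_i\|\le2,\qquad\text{where }\|\nu_i'-Q_i\|:=\sup_E|\nu_i'E-Q_iE| .
$$
Moreover $\nu'A=1$ and $H(\nu')\le\log(1/\varepsilon)$.

It remains to correct the marginals without increasing the entropy. A maximal coupling of $\nu_i'$ and $Q_i$ defines a Markov kernel $T_i$ that carries $\nu_i'$ to $Q_i$, and that moves a $\nu_i'$-distributed point with probability $\|\nu_i'-Q_i\|$. Let $Y'$ have distribution $\nu'$, and obtain $Y$ by applying the $T_i$ independently to its coordinates. Then $\sum_i\PP\{Y_i\ne Y_i'\}\le2$, and the distribution $\nu$ of $Y$ is balanced. The product kernel $\otimes_iT_i$ carries $\nu'$ to $\nu$ and carries $\otimes_i\nu_i'$ to $\QQ$. Since a Markov kernel cannot increase relative entropy,
$$
H(\nu)\le H(\nu'\mid\otimes_i\nu_i')=H(\nu')-\sum_{i\le n}H(\nu_i'\mid Q_i)\le\log(1/\varepsilon).
$$
This is the asserted bound. \qed

\section*{References}
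\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}\small
\item Angel, O. and Y. Spinka (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
\item Courtade, T. A., M. Fathi, and D. Mikulincer (2024). Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465.
\item Dembo, A. (1997). Information inequalities and concentration of measure. \emph{Annals of Probability 25}, 927--939.
\item Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electronic Communications in Probability 23}, 1--9.
\item Gozlan, N., C. Roberto, P.-M. Samson, and P. Tetali (2017). Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis 273}, 3327--3405.
\item Li, C. T. and V. Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory 67}. arXiv:1812.03616.
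\item Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory 64}, 6967--6978.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis 6}, 556--571.
\item Pollard, D. (2006). A note on Talagrand's convex hull concentration inequality. arXiv:math/0611770.
\item Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques 43}, 321--338.
\item Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics 82}, 862--864.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics 8}, 171--176.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'I.H.E.S. 81}, 73--205.
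\end{list}

\end{document}
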